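# A short proof of monotone and quadratic convergence for discrete semilinear obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Zeng, Chen and Xu for their monotone algorithm for discrete semilinear obstacle problems. The matrix is assumed to be positive definite with nonpositive off-diagonal entries, and the nonlinearity to be diagonal, nondecreasing and continuously differentiable. Starting from any lower and upper solution, the iterates enclose the solution monotonically, and their gap satisfies a contraction estimate. This one estimate gives global geometric convergence and, for a twice continuously differentiable nonlinearity, quadratic decay of the gap. If in addition all components of the nonlinearity are convex (concave) on the initial enclosure, restarting one sequence at the solution shows that the upper (lower) sequence itself converges quadratically. One-sided and two-sided obstacles are covered by the same proof.

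**MSC:** 65K15; 65H10; 90C33

**Keywords:** obstacle problem; upper and lower solutions; comparison principle; monotone iteration; quadratic convergence

## 1 Introduction

A semilinear elliptic obstacle problem asks for $U\in\mathcal K$ such that

$$a(U,V-U)+(\mathcal F(U,\cdot),V-U)\ge 0\qquad\text{for all }V\in\mathcal K,$$

where $a$ is an elliptic bilinear form, $\mathcal F$ is nondecreasing in $U$, and $\mathcal K\subset H_0^1(\Omega)$ is defined by one or two pointwise bounds. Such inequalities model diffusion and reaction in the presence of a free boundary [2, 3].

Our subject is the finite-dimensional problem produced by a discretization that obeys a maximum principle. Let

$$K=\{v\in\mathbb R^n:\phi\le v\le\psi\},\qquad F(v)=Av+f(v),$$

where $-\infty<\phi_i<\psi_i\le+\infty$. We seek $u\in K$ such that, for every $i$,

$$F_i(u)\le 0\ \text{ if }u_i>\phi_i,\qquad F_i(u)\ge 0\ \text{ if }u_i<\psi_i. \tag{1.1}$$

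Inequalities between vectors are componentwise, $[x,y]=\{v:x\le v\le y\}$, and $\|\cdot\|$ is the Euclidean norm. The following assumptions are in force throughout.

* **(A1)** The matrix $A=(a_{ij})$, not necessarily symmetric, has $a_{ij}\le0$ for $i\ne j$. There is $\sigma>0$ such that $v^TAv\ge\sigma\|v\|^2$ for all $v\in\mathbb R^n$.
* **(A2)** The mapping $f(v)=(f_i(v_i))$ is diagonal and continuously differentiable, and $f_i'(v_i)\ge0$ for $v\in K$.

Monotone Newton-type methods for equations are classical [4]. For discrete reaction–diffusion equations, the accelerated monotone method linearizes with the largest derivative between the current lower and upper iterates; see Pao [5] and Boglaev [6]. Zeng, Chen and Xu [1] carried this method over to (1.1) and established its monotone and quadratic convergence. Theirs is the only earlier proof for obstacle problems that we know of. It quotes the least-element characterization of solutions, orders the two iterates by one energy argument, identifies the limits, and obtains the rate by a second energy argument. The estimates for the individual sequences and the two-sided case are obtained there by analogy.

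Here we prove all of these convergence results from one elementary inequality, Lemma 2.1. Three observations shorten the argument.

1. On the current enclosure, $F$ lies between the two affine models used by the algorithm. All the order properties follow from this by comparison.
2. Applied to the two models, Lemma 2.1 gives a contraction estimate that yields both convergence and its rate. No passage to the limit in the subproblems is needed.
3. The estimates for the individual sequences are special cases of the estimate for the gap, because the solution is itself an admissible starting point.

The algorithm and the theorems are due to [1], apart from the contraction estimate (3.3) and the improved constant in Remark 4.1. The tools are also classical. Testing with a positive part is Stampacchia's truncation argument [7], which is used in [1, Lemma 3.1] as well. Our existence proof is the Perron-type least-element argument found in the work of Tamir [8] and Pang [9]. Bounding a nonlinearity by affine functions goes back to Chaplygin's method and to quasilinearization [10]. Our contribution is the way these tools are combined, and no result from these sources is assumed in the convergence proofs.

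Section 2 proves the basic inequality and deduces existence and comparison. Section 3 states the algorithm and proves its convergence, and Section 4 derives the quadratic estimates. Section 5 matches our statements with the one-sided and two-sided results of [1].

## 2 Upper and lower solutions and their comparison

Call a mapping $G(v)=Av+g(v)$ on $K$ *admissible* if $g$ is diagonal, continuous and nondecreasing. In particular, $F$ is admissible. A vector $v\in K$ is

* a *lower solution* for $G$ if $G_i(v)\le0$ whenever $v_i>\phi_i$;
* an *upper solution* for $G$ if $G_i(v)\ge0$ whenever $v_i<\psi_i$;
* a *solution* for $G$ if it is both.

Thus (1.1) asks for a solution for $F$. By definition, a lower solution $v$ remains one if $G(v)$ is decreased, and an upper solution $v$ remains one if $G(v)$ is increased. We write $v^+=\max\{v,0\}$.

**Lemma 2.1** *Let $G=A+g$ and $H=A+h$ be admissible. If $p$ is a lower solution for $G$ and $q$ is an upper solution for $H$, then $z=(p-q)^+$ satisfies*

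$$\sigma\|z\|^2\le z^T\bigl(h(q)-g(p)\bigr).$$

*Proof* If $z_i>0$, then $\phi_i\le q_i<p_i\le\psi_i$, so $G_i(p)\le0\le H_i(q)$. Hence $z^TG(p)\le z^TH(q)$. The nonnegative vectors $z$ and $(q-p)^+$ have disjoint supports, so $z^TA(q-p)^+\le0$ by (A1). Since $z=(p-q)+(q-p)^+$, we obtain

$$\sigma\|z\|^2\le z^TAz\le z^TA(p-q)\le z^T\bigl(h(q)-g(p)\bigr).\qquad\square$$

**Lemma 2.2** *If an admissible mapping $G$ has a lower solution $x$ and an upper solution $y$, then it has exactly one solution $w$, and $x\le w\le y$.*

*Proof* Take $H=G$ in Lemma 2.1. The right-hand side is nonpositive because $g$ is diagonal and nondecreasing, so $z=0$. Thus every lower solution lies below every upper solution, which gives uniqueness and the bounds.

The set of upper solutions is nonempty, closed and bounded below by $\phi$, so it contains a vector $w$ with the least sum of components. Suppose that $w_i>\phi_i$ and $G_i(w)>0$ for some $i$. Decreasing $w_i$ slightly preserves both inequalities and, by (A1), decreases no $G_j(w)$ with $j\ne i$. This produces an upper solution with a smaller sum, a contradiction. Hence $w$ is also a lower solution. $\square$

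## 3 The monotone algorithm and its convergence

The method of [1] takes the following form.

**Algorithm 3.1** Choose a lower solution $x^0$ and an upper solution $y^0$ for $F$. For $k=0,1,\dots$, put

$$D_k=\operatorname{diag}(d_i^k),\qquad d_i^k=\max\{f_i'(t):x_i^k\le t\le y_i^k\},$$

and let $x^{k+1}$ and $y^{k+1}$ be the solutions for the affine mappings

$$P_k(v)=Av+f(x^k)+D_k(v-x^k),\qquad Q_k(v)=Av+f(y^k)+D_k(v-y^k), \tag{3.1}$$

respectively.

To state the result, let

$$c_1=\min_i\ \min_{x_i^0\le t\le y_i^0}f_i'(t)\ge 0,\qquad \omega_k=\max_i\ \max_{x_i^k\le s,\,t\le y_i^k}|f_i'(s)-f_i'(t)|.$$

**Theorem 3.1** *Assume (A1) and (A2). For any initial pair of lower and upper solutions, Algorithm 3.1 is well defined, and (1.1) has a unique solution $u$. For every $k\ge0$, $x^k$ is a lower solution and $y^k$ is an upper solution for $F$, and*

$$x^k\le x^{k+1}\le u\le y^{k+1}\le y^k, \tag{3.2}$$

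$$\|y^{k+1}-x^{k+1}\|\le\frac{\omega_k}{\sigma+c_1+\omega_k}\,\|y^k-x^k\|. \tag{3.3}$$

*In particular, both sequences converge monotonically to $u$, at least geometrically.*

*Proof* We argue by induction on $k$, dropping the index $k$ and writing $x',y'$ for the next iterates. Suppose that $x$ is a lower solution and $y$ an upper solution for $F$. By Lemma 2.2, $u$ exists, is unique and lies in $[x,y]$. Hence $D$ is defined and nonnegative, and $P$ and $Q$ are admissible.

*Step 1: enclosure.* Each function $t\mapsto f_i(t)-d_it$ is nonincreasing on $[x_i,y_i]$. Therefore

$$Q\le F\le P\ \text{ on }[x,y],\qquad P(x)=F(x),\qquad Q(y)=F(y). \tag{3.4}$$

In particular, both models are at most $F$ at $x$ and at least $F$ at $y$. So $x$ is a lower solution and $y$ an upper solution for both $P$ and $Q$. By Lemma 2.2, $x'$ and $y'$ exist, are unique and lie in $[x,y]$.

Now (3.4) gives $F(x')\le P(x')$ and $F(y')\ge Q(y')$. Thus $x'$ is a lower solution and $y'$ an upper solution for $F$, and $x'\le u\le y'$ by Lemma 2.2. This proves (3.2) and completes the induction.

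*Step 2: contraction.* Put $e=y-x$ and $z=y'-x'$, so that $0\le z\le e$. By the mean value theorem, $f(y)-f(x)=Me$ with $M=\operatorname{diag}(m_i)$, where $m_i\ge c_1$ and $0\le d_i-m_i\le\omega$. Apply Lemma 2.1 to the solution $p=y'$ for $Q$ and the solution $q=x'$ for $P$:

$$
\begin{aligned}
\sigma\|z\|^2&\le z^T\bigl[f(x)+D(x'-x)-f(y)-D(y'-y)\bigr]\\
&=z^T\bigl[(D-M)(e-z)-Mz\bigr]\\
&\le\omega\, z^T(e-z)-c_1\|z\|^2 .
\end{aligned}
$$

Hence $(\sigma+c_1+\omega)\|z\|^2\le\omega\|z\|\,\|e\|$, which gives (3.3).

Finally, $\omega_k\le\omega_0$ by (3.2), so the factor in (3.3) never exceeds $\omega_0/(\sigma+c_1+\omega_0)<1$. The enclosures therefore shrink geometrically to $u$. $\square$

## 4 Quadratic rate of convergence

In this section $f$ is twice continuously differentiable, and

$$c_2=\max_i\ \max_{x_i^0\le t\le y_i^0}|f_i''(t)|.$$

**Theorem 4.1** *Under the assumptions of Theorem 3.1, with $f$ twice continuously differentiable,*

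$$\|y^{k+1}-x^{k+1}\|\le\frac{c_2}{\sigma+c_1}\,\|y^k-x^k\|^2,\qquad k\ge0. \tag{4.1}$$

*Proof* Insert $\omega_k\le c_2\|y^k-x^k\|$ into (3.3). $\square$

**Theorem 4.2** *Under the assumptions of Theorem 4.1, if $f_i''\ge0$ on $[x_i^0,y_i^0]$ for all $i$, then*

$$\|y^{k+1}-u\|\le\frac{c_2}{\sigma+c_1}\,\|y^k-u\|^2,\qquad k\ge0. \tag{4.2}$$

*If $f_i''\le0$ on $[x_i^0,y_i^0]$ for all $i$, then*

$$\|x^{k+1}-u\|\le\frac{c_2}{\sigma+c_1}\,\|x^k-u\|^2,\qquad k\ge0. \tag{4.3}$$

*Proof* In the first case $d_i^k=f_i'(y_i^k)$, so the upper sequence does not depend on the lower one. Run the algorithm from $(u,y^0)$ instead of $(x^0,y^0)$. The upper sequence is unchanged, and by (3.2) the lower sequence is constantly $u$. The initial enclosure has shrunk, so $c_1$ has not decreased and $c_2$ has not increased. Hence (4.1) for this run implies (4.2).

In the second case $d_i^k=f_i'(x_i^k)$, and the same argument applies to the run from $(x^0,u)$. $\square$

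**Remark 4.1** The constant in (4.1)–(4.3) can be halved. In Step 2, $\omega$ serves only as an upper bound for the numbers $d_i-m_i$. Writing $d_i=f_i'(x_i+se_i)$ with $s\in[0,1]$, we have

$$d_i-m_i=\int_0^1\bigl[f_i'(x_i+se_i)-f_i'(x_i+te_i)\bigr]\,dt\le c_2e_i\int_0^1|s-t|\,dt\le\tfrac12c_2\|e\|.$$

The resulting constant $c_2/(2(\sigma+c_1))$ in (4.1) is best possible. Indeed, take $n=1$, $K=[0,\infty)$, $A=\sigma$, $f(t)=c_1t+\frac12c_2t^2$, $x^0=0$ and $y^0=\varepsilon>0$. Then $x^1=0$ and

$$y^1=\frac{c_2\,\varepsilon^2}{2(\sigma+c_1+c_2\varepsilon)},$$

so $(y^1-x^1)/\varepsilon^2$ tends to this constant as $\varepsilon\to0$.

## 5 The one-sided and two-sided problems

In the notation of [1],

$$x^k=u_{-1}^{(k)},\qquad y^k=u_1^{(k)},\qquad F=r,\qquad A+D_k=A^{(k+1)}.$$

The mappings (3.1) can be written as $v\mapsto A^{(k+1)}(v-u_\alpha^{(k)})+r(u_\alpha^{(k)})$ with $\alpha=-1,1$, which are the operators of the subproblems there. Assumptions (A1) and (A2) follow from the hypotheses of [1], and the constants $\sigma$, $c_1$ and $c_2$ are the same.

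If all $\psi_i=+\infty$, then (1.1) is the complementarity problem

$$u\ge\phi,\qquad F(u)\ge0,\qquad (u-\phi)^TF(u)=0.$$

Our lower and upper solutions form the sets $\tilde S_{-1}$ and $S_1$ of [1]. Theorems 3.1, 4.1 and 4.2 above then contain the theorems with the same numbers in [1].

If all $\psi_i$ are finite, then (1.1) is the two-sided problem (5.1) of [1], and Algorithm 3.1 is their Algorithm 5.1. Our three theorems together contain their Theorem 5.1.

**Remark 5.1** Initial pairs exist in both cases. The vector $\phi$ is always a lower solution, and a finite $\psi$ is an upper solution. In the one-sided case, take $y^0=\phi+A^{-1}|F(\phi)|$, with the absolute value taken componentwise. A matrix satisfying (A1) is a nonsingular $M$-matrix, so $A^{-1}\ge0$. Hence $y^0\ge\phi$ and $F(y^0)\ge F(\phi)+|F(\phi)|\ge0$.

## 6 Conclusions

Under (A1) and (A2), the convergence of the monotone algorithm for one or two obstacles reduces to Lemma 2.1 and the bounds $Q\le F\le P$. Applied to a single mapping, the lemma orders the iterates. Applied to the two affine models, it contracts their gap. For twice continuously differentiable $f$, the quadratic estimates of Zeng, Chen and Xu follow directly from this contraction.
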